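# THE BASE OF THE LOGARITHM IN THE VERTEX BOUND FOR THE KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical bound for the number of vertices of the knapsack polytope with weights $a_j$ and capacity $b$ is a product of binary logarithms of the ratios $b/a_j$. We ask how far the base can be raised, uniformly over all instances and all dimensions. If the number of vertices is averaged over the capacities $0,\dots,B$, the answer is exactly 4. For arbitrary weights $a_j\le B$ the mean is at most $\prod_j\log_4(8B/a_j)$, and examples of growing dimension exclude every larger base.

Without averaging, every base below $e$ is possible, with a constant under the logarithm depending only on the base, and no base above 4 is possible. The exact threshold in this case remains open.

**Keywords:** Knapsack polytope, integer hull, number of vertices, positive definite kernel.

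## 1. INTRODUCTION

Consider the Knapsack Problem

$$\text{(KP)}\qquad \max cx\quad\text{subject to}\quad ax\le b,\ \ x\in Z_0^n,$$

where $Z_0$ is the set of nonnegative integers and the weights $a_j$ are positive integers. Every linear or convex objective attains its maximum at a vertex of the knapsack polytope

$$P_Z(a,b)=\operatorname{conv}\{x\in Z_0^n: ax\le b\}.$$

For this reason the number $N(a,b)$ of its vertices has been studied for a long time. Shevchenko [14] and Hayes and Larman [10] cut the feasible set into dyadic boxes and showed that a box holds at most one vertex. For $a_{\max}\le b$ this gives

$$N(a,b)\le\prod_{j=1}^n\log_2\frac{4b}{a_j}.\tag{1}$$

Brimkov [5] proposed to improve (1) by stretching the boxes, so that the base becomes $2+\varepsilon$. His $\varepsilon$ depends on the instance, and the value he gives tends to zero as $b/a_{\min}$ grows. He also observed that a box with ratio 3 may hold two vertices. This suggests a question: *what is the largest base that serves all instances at once?*

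Call $\beta>1$ **admissible** if there is a constant $K$ such that

$$N(a,b)\le\prod_{j=1}^n\log_\beta\frac{Kb}{a_j}\tag{2}$$

for all $n$, $a$ and $b\ge a_{\max}$. The constant is needed already for $n=a_1=b=1$. Call $\beta$ **admissible in the mean** if the same holds, with $B$ in place of $b$, for

$$\bar N(a,B)=\frac1{B+1}\sum_{b=0}^BN(a,b).$$

Only the capacity is averaged here. The weights are arbitrary.

The main results of the paper are the following.

* **A base $\beta$ is admissible in the mean if and only if $\beta\le4$** (Theorems 1 and 3).
* **Every base $\beta<e$ is admissible, and no base $\beta>4$ is** (Corollaries 2 and 4).

Thus $\varepsilon$ can be any absolute constant below $e-2$. On average it can be taken equal to 2, and no larger. Up to a factor $O(n^2)$, averaging over $a_{\max}$ consecutive capacities is enough (Corollary 1). We do not determine where in $[e,4]$ the supremum of the admissible bases lies.

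The upper bounds are proved in Section 2. Neither relies on a partition into larger boxes. The first reflects a vertex inside its dyadic box, and the second counts pairs of vertices with a positive definite kernel. Section 3 constructs the extremal examples.

## 2. UPPER BOUNDS FOR THE NUMBER OF VERTICES

### 2.1. Notation, Auxiliary Facts and Known Bounds

Inequalities between vectors, and the absolute value $|z|$, are understood coordinatewise. We write $[x]$ for the integer part and $e_j$ for the unit vectors. The *slack* of a feasible point $v$ is $s(v)=b-av$.

The first lemma is Gomory's irreducibility property [9]. The second is the observation behind Morgan's bound [12].

**LEMMA 1.** *Let $v$ be a vertex of $P_Z(a,b)$. If $z\in Z^n$, $|z|\le v$ and $|az|\le s(v)$, then $z=0$.*

PROOF. Both $v+z$ and $v-z$ are feasible. ∎

**LEMMA 2.** *Let $a_{\max}\le b$ and $M_j=[b/a_j]$. Every vertex $v\ne0$ has a coordinate with $v_j+1\ge(M_j+1)/n$.*

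PROOF. If $\sum_jv_j/M_j<1$, then $v$ is a nontrivial convex combination of the feasible points $0,M_1e_1,\dots,M_ne_n$. Hence $v_j\ge M_j/n$ for some $j$. ∎

We recall what is known; see the survey [16]. Put $Q=b/a_{\min}$. Morgan [12] proved for $n\ge2$ that

$$N(a,b)\le n\log_2(2n)\,\bigl(1+\log_2(1+Q)\bigr)^{n-1}.\tag{3}$$

A bound of the same degree appears in [5], and Cook, Hartmann, Kannan and McDiarmid [7] obtained this degree for general polyhedra. The degree $n-1$ is optimal, by Veselov [15] for knapsacks and by Bárány, Howe and Lovász [2] for general polyhedra. The constant in Veselov's lower bound is of order $n^{-\Theta(n)}$, so it excludes no base in (2). For $n=2$, sharp bounds in terms of the weights are due to Veselov and Shevchenko (see [16]).

Later work gives bounds in terms of the largest coefficient [4], and bounds for the edges of corner polyhedra [6]. The latter still rest on dyadic boxes. We know of no earlier uniform improvement of the base 2 in (1) or (3).

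### 2.2. The Mean over the Capacity: Base 4

For $k\in Z_0^n$ let $D_k$ be the set of $x\in Z_0^n$ whose $j$-th coordinate has exactly $k_j$ binary digits for every $j$. That is, $x_j=0$ if $k_j=0$, and $2^{k_j-1}\le x_j<2^{k_j}$ otherwise. These are the dyadic boxes of [10].

**THEOREM 1.** *Let $a_{\max}\le B$ and $L_j=\log_4(8B/a_j)$. Then*

$$\bar N(a,B)\le\prod_{j=1}^nL_j\qquad\text{and}\qquad \bar N(a,B)\le1+4\sum_{j=1}^n\prod_{i\ne j}L_i.\tag{4}$$

PROOF. Fix $k$ and let $\sigma(k)$ be the number of its nonzero entries. Let $W_k$ be the set of pairs $(b,v)$ such that $0\le b\le B$ and $v\in D_k$ is a vertex of $P_Z(a,b)$. Put

$$C_k=\{x\in Z^n:0\le x_j<2^{k_j}\text{ for all }j\}.$$

An *image* of $v\in D_k$ is a point $p$ with $p_j\in\{v_j,\ 2^{k_j}-1-v_j\}$ for every $j$. There are exactly $2^{\sigma(k)}$ images. Each lies in $C_k$ and satisfies

$$v_j=\max\{p_j,\ 2^{k_j}-1-p_j\}\qquad(j=1,\dots,n).$$

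Hence $p$ determines $v$, we have $p\le v$, and

$$|x-p|\le v\quad\text{for all }x\in C_k.\tag{5}$$

To a triple $(b,v,p)$, where $(b,v)\in W_k$ and $p$ is an image of $v$, assign the integer

$$t=ap+s,\qquad s=b-av.$$

Since $0\le p\le v$, we have $0\le t\le b$.

This assignment is injective. Suppose that $(b,v,p)$ and $(b',v',p')$ give the same $t$, with $s'\le s$. The vector $z=p'-p$ satisfies $|z|\le v$ by (5), and $|az|=s-s'\le s$. Lemma 1 gives $p=p'$. Then $v=v'$, $s=s'$ and $b=b'$. Consequently

$$|W_k|\le2^{-\sigma(k)}(B+1).\tag{6}$$

The set $W_k$ is empty unless $k_j\le q_j:=1+[\log_2(B/a_j)]$ for all $j$. Summing (6) over these $k$ gives

$$\bar N(a,B)\le\prod_j\Bigl(1+\frac{q_j}2\Bigr)\le\prod_jL_j.$$

For the second inequality let $k\ne0$. Lemma 1 with $z=v$ gives $s<av$. Therefore

$$t\le b<2av<2\sum_{j:\,k_j\ge1}a_j2^{k_j},$$

and the last quantity may replace $B+1$ in (6). Summing over $k\neq 0$, we obtain

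$$\sum_{k\ne0}|W_k|\le\sum_{j=1}^n\Bigl(\sum_{l=1}^{q_j}a_j2^{l}\Bigr)\prod_{i\ne j}\Bigl(1+\frac{q_i}2\Bigr)\le4B\sum_{j=1}^n\prod_{i\ne j}L_i.$$

Together with $|W_0|=B+1$, this proves (4). ∎

The nearest earlier argument is the pigeonhole proof of $\prod_j(v_j+1)\le b+1$, which goes back to Gomory [9]; see [1] for recent forms. It uses the box $[0,v]$ of a single vertex. In the proof above, all vertices in $D_k$ share the larger box $C_k$.

A short range of capacities is sufficient.

**COROLLARY 1.** *Let $b_0\ge H\ge a_{\max}$ be integers and $B=b_0+H-1$. Then*

$$\frac1H\sum_{b=b_0}^{B}N(a,b)\le1+4n^2\bar N(a,B).$$

*In particular, for any $\lambda>1$, all but at most $H/\lambda$ of these capacities satisfy*

$$N(a,b)\le\lambda\Bigl(1+4n^2\prod_j\log_4\frac{8B}{a_j}\Bigr).$$

PROOF. Let $U_j$ be the set of pairs $(b,v)$ such that $b_0\le b\le B$ and $v$ is a vertex of $P_Z(a,b)$ with $v_j+1\ge b_0/(na_j)$. By Lemma 2, every pair with $v\neq0$ lies in some $U_j$.

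For $0\le t\le v_j$, the point $v-te_j$ is a vertex of $P_Z(a,b-ta_j)$. Indeed, the translate of this polytope by $te_j$ contains $v$ and lies in $P_Z(a,b)$. So each element of $U_j$ produces at least $b_0/(na_j)$ pairs (capacity, vertex) with capacity in $[0,B]$. Each such pair is produced at most $\lceil H/a_j\rceil\le2H/a_j$ times. Hence

$$|U_j|\,\frac{b_0}{na_j}\le\frac{2H}{a_j}(B+1)\bar N(a,B).$$

Since $B+1\le2b_0$, we get $|U_j|\le4nH\bar N(a,B)$. Summing over $j$ proves the first claim. The second follows from Theorem 1 and Markov's inequality. ∎

### 2.3. An Arbitrary Capacity: Base $e$

For a fixed capacity, we estimate a weighted number of pairs of vertices from above and from below, in the manner of Delsarte's method [8]. The weights come from the functions

$$g(x)=\min\{1,x^{-2}\}-(1+x)^{-2}\quad(x>0),$$

$$f(t)=e^tg(e^t)=e^{-|t|}-\frac1{4\cosh^2(t/2)}\quad(t\in R).$$

Note that $f$ is even. On $(0,1]$, the function $g$ is a shift of the elementary period function $1-z^{-2}$ of Lewis and Zagier [11], although we use nothing from that theory. Part (b) below is Pólya's representation of a convex function as a mixture of triangles [13].

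**LEMMA 3.**

*(a) Let $\xi\ge0$ be a random variable with $\Pr(\xi>y)=(1+y)^{-2}$ for $y\ge0$. Then $g(x)=\Pr(\xi\le x<\xi+1)$.*

*(b) We have $f''>0$ on $(0,\infty)$. Put the measure $d\nu=f''(\lambda)\,d\lambda\,d\alpha$ on the intervals $[\alpha,\alpha+\lambda]$, where $\alpha\in R$ and $\lambda>0$. The intervals containing two given points $t,t'$ have measure $f(t-t')$.*

*(c) The moments $\mu_i=\int_0^\infty\lambda^if''(\lambda)\,d\lambda$ satisfy*

$$\mu_2=1,\qquad\mu_3=6(1-\ln2)=1.841\ldots,\qquad\mu_4=24-2\pi^2=4.260\ldots$$

PROOF. (a) The probability equals $\Pr(\xi>x-1)-\Pr(\xi>x)$.

(b) For $t>0$ and $x=e^{-t}$ we have $f(t)=x-x/(1+x)^2$, and so

$$f''(t)=x\Bigl(1-\frac{1-4x+x^2}{(1+x)^4}\Bigr)>0.$$

With $\tau=|t-t'|$, the measure in question is $\int_\tau^\infty(\lambda-\tau)f''(\lambda)\,d\lambda=f(\tau)$.

(c) Integration by parts gives $\mu_i=i(i-1)\int_0^\infty t^{i-2}f(t)\,dt$. For $l=0,1,2$, the integrals $\int_0^\infty t^le^{-t}dt$ equal $1,1,2$. The integrals $\int_0^\infty t^le^t(1+e^t)^{-2}dt$ equal $1/2,\ \ln2,\ \pi^2/6$. ∎

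The equality $\mu_2=1$ is the source of the natural logarithm.

**LEMMA 4.** *Let $Y$ be a finite subset of $\prod_{j=1}^n[r_j,r_je^{\ell_j}]$, where $r_j>0$ and $\ell_j\ge0$, and let $s:Y\to R$. Suppose that for all $u,v,w\in Y$,*

$$s(u),s(w)\le s(v)\ \text{ and }\ |u_j-w_j|<v_j\ \text{ for all }j\quad\Longrightarrow\quad u=w.\tag{7}$$

*Then*

$$|Y|\le13(n+1)\prod_{j=1}^n(\ell_j+2).$$

*If $s$ is constant, the factor $13(n+1)$ can be omitted.*

PROOF. Put $\Pi(v)=\prod_jv_j$ and

$$G(v,w)=\prod_jg(w_j/v_j),\qquad F(v,w)=\prod_jf(\ln w_j-\ln v_j)=\frac{\Pi(w)}{\Pi(v)}\,G(v,w).$$

The kernel $F$ is symmetric and nonnegative. Call $[\ln\Pi(v)]$ the *level* of $v$. Let $E$ be the sum of $F(v,w)$ over all ordered pairs of points of $Y$ with equal levels, including the pairs with $v=w$.

*1. Upper estimate of $E$.* Fix $v$ and take independent copies $\xi_1,\dots,\xi_n$ of $\xi$. By (7), the random box

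$$\prod_j\bigl[\xi_jv_j,\ (\xi_j+1)v_j\bigr)$$

contains at most one $w\in Y$ with $s(w)\le s(v)$. By Lemma 3(a), it contains a given $w$ with probability $G(v,w)$. Hence

$$\sum_{w:\ s(w)\le s(v)}G(v,w)\le1.\tag{8}$$

For points of equal level, $F(v,w)\le e\,G(v,w)$. Since $F$ is symmetric, $E$ is at most twice the corresponding sum over the pairs with $s(w)\le s(v)$. Therefore

$$E\le2e|Y|.\tag{9}$$

*2. Lower estimate of $E$.* Give the boxes $I=\prod_j[\alpha_j,\alpha_j+\lambda_j]$ the product measure $\nu^n$, and put $\Lambda(I)=\prod_j\lambda_j$. Let $y(I,c)$ be the number of $v\in Y$ of level $c$ with $(\ln v_1,\dots,\ln v_n)\in I$. By Lemma 3(b) and (c),

$$\int\sum_cy(I,c)^2\,d\nu^n=E,\qquad\int\Lambda(I)\sum_cy(I,c)\,d\nu^n=\mu_2^n|Y|=|Y|.$$

For a given $I$, at most $2+\sum_j\lambda_j$ levels have $y(I,c)\ne0$. No level does unless $I$ meets the box $\prod_j[\ln r_j,\ln r_j+\ell_j]$, which confines each $\alpha_j$ to an interval of length $\ell_j+\lambda_j$. The Cauchy–Schwarz inequality now gives

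$$|Y|^2\le E\int_{(0,\infty)^n}\Bigl(2+\sum_j\lambda_j\Bigr)\prod_j\lambda_j^2(\ell_j+\lambda_j)f''(\lambda_j)\,d\lambda.\tag{10}$$

The one-dimensional integrals that occur are $\ell_j+\mu_3$ and

$$\mu_3\ell_j+\mu_4\le2.32\,(\ell_j+\mu_3).$$

So the integral in (10) is at most $(2+2.32n)\prod_j(\ell_j+\mu_3)$. Combining this with (9) proves the first claim, since $2e(2+2.32n)\le13(n+1)$ and $\mu_3<2$.

*3. Constant $s$.* In this case (8) holds with the sum over all $w\in Y$. Moreover,

$$F(v,w)=\sqrt{G(v,w)G(w,v)}\le\tfrac12\bigl(G(v,w)+G(w,v)\bigr).$$

Thus the sum of $F$ over all ordered pairs is at most $|Y|$. Step 2 without levels now gives $|Y|^2\le|Y|\prod_j(\ell_j+\mu_3)$. ∎

**THEOREM 2.** *Let $a_{\max}\le b$ and $R_j=2+\ln(1+b/a_j)$. Then*

$$N(a,b)\le13(n+1)\prod_{j=1}^nR_j,\tag{11}$$

$$N(a,b)\le1+13(n+1)(2+\ln n)\sum_{j=1}^n\prod_{i\ne j}R_i.\tag{12}$$

PROOF. Let $Y$ be the set of vertices translated by $(1,\dots,1)$, and give each point the slack of its vertex. To verify (7), let $u,v,w$ be vertices with $s(u),s(w)\le s(v)$ and $|u_j-w_j|<v_j+1$ for all $j$. Then $z=u-w$ satisfies $|z|\le v$ and

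$$|az|=|s(u)-s(w)|\le s(v).$$

So $u=w$ by Lemma 1.

Since $Y\subset\prod_j[1,M_j+1]$, Lemma 4 gives (11). By Lemma 2, the translates of the nonzero vertices lie in $n$ smaller boxes. In the $j$-th of these, the $j$-th edge is replaced by $[(M_j+1)/n,\ M_j+1]$, so that $\ell_j=\ln n$. Applying Lemma 4 to each box gives (12). ∎

For fixed $n$ and $Q\to\infty$, the leading coefficient in (12) is $O\bigl(n(\ln2)^n\bigr)$ times that in Morgan's bound (3). It is the smaller of the two for $n\ge16$. The second bound in (4) likewise gains a factor $O(2^{-n})$ for the mean.

**COROLLARY 2.** *Every base $\beta\in(1,e)$ is admissible.*

PROOF. Put $p(n)=1+13n(n+1)(2+\ln n)$. Since $0<\ln\beta<1$, we can choose $K\ge2e^2$ with $\ln K\ge p(n)(\ln\beta)^n$ for all $n$. The numbers $X_j=\ln(Kb/a_j)$ satisfy $X_j\ge R_j$ and $X_j\ge\ln K\ge1$. By (12),

$$N(a,b)\le\frac{p(n)}{\ln K}\prod_jX_j\le\prod_j\frac{X_j}{\ln\beta}.\qquad∎$$

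The natural logarithm also appears for integer programs in standard form and for corner polyhedra.

**COROLLARY 3.** *Let $\Gamma$ be a coset of a subgroup of $Z^n$, and let $M_1,\dots,M_n\ge0$. At most $\prod_j\bigl(2+\ln(1+M_j)\bigr)$ vertices of $\operatorname{conv}(\Gamma\cap Z_0^n)$ lie in $\prod_j[0,M_j]$.*

PROOF. If $u,v,w$ are vertices and $|u-w|\le v$, then $v\pm(u-w)\in\Gamma\cap Z_0^n$, so $u=w$. Translate by $(1,\dots,1)$ and apply Lemma 4 with constant $s$. ∎

## 3. THE CONSTRUCTION

We show that the base 4 in Theorem 1 cannot be increased.

**THEOREM 3.** *There is an absolute constant $C$ with the following property. For every sufficiently large integer $J$ and $n=J^5$, there are weights $a_1,\dots,a_n$ and an integer $B\ge a_{\max}$ such that $Q=B/a_{\min}$ satisfies $n2^{J-1}<Q\le n2^J$ and*

$$\bar N(a,B)\ge\bigl(\log_4Q-C\ln\ln Q\bigr)^n.$$

The plan is to make (6) nearly tight for about $J^n$ boxes $D_k$ simultaneously. We start from Shevchenko's knapsack with weights $1,2,4,\dots,2^{n-1}$ [14], and replace its single equation by a system of parity checks acting on successive binary digits. This is a sliding-window form of the idea behind Construction D′ of Barnes and Sloane [3], with random binary codes correcting erasures. The system is then merged into one equation by the usual positional aggregation.

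Put

$$m=J^2,\qquad T=J^3,\qquad r=J^2(J+1)/2,$$

so that $n=mT$. Divide the variables into $T$ groups of size $m$, numbered $0,\dots,T-1$. Let $o_i$ be the number of the group containing variable $i$.

A *schedule* is a vector $k\in\{1,\dots,J\}^n$ that takes each value exactly $J$ times on each group. Every schedule satisfies $\sum_ik_i=Tr$. The central multinomial coefficient is the largest of at most $(m+1)^J$ coefficients with sum $J^m$. Hence the number of schedules is

$$\Bigl(\frac{m!}{(J!)^J}\Bigr)^T\ge\frac{J^n}{(m+1)^{JT}}.\tag{13}$$

Given a schedule, call variable $i$ *alive* at the integer time $t$ if $o_i\le t<o_i+k_i$. For $0\le d<J$, group $t-d$, if it exists, has exactly $J(J-d)$ variables alive at time $t$. So at most $r$ variables are alive at any time.

Given vectors $h_1,\dots,h_n\in\{0,1\}^r$, call a schedule *good* if, at every time, the vectors $h_i$ of the variables alive are linearly independent modulo 2.

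**LEMMA 5.** *The vectors $h_i$ can be chosen so that at least a fraction $4^{-T}$ of the schedules are good.*

PROOF. Fix a schedule. Choose the $h_i$ independently and uniformly, one group at a time. Let $0\le t<T$, and suppose that independence holds before time $t$.

The variables of earlier groups that are alive at time $t$ were alive at time $t-1$. Their vectors are therefore independent, and there are at most $r-m$ of them. Adding the $m$ vectors of group $t$ preserves independence with probability at least

$$\prod_{l\ge1}(1-2^{-l})>\frac14.$$

After time $T-1$ no variable becomes alive. So each schedule is good with probability at least $4^{-T}$, and the claim follows by averaging. ∎

Fix such vectors, and let $A$ be the $r\times n$ matrix with columns $2^{o_i}h_i$.

**LEMMA 6.** *Let $k$ be a good schedule and $x\in D_k$. Order the variables by nondecreasing $o_i+k_i$. Then $x$ is the lexicographically smallest point of $\{x'\in Z_0^n:Ax'=Ax\}$.*

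PROOF. Let $x'\ne x$ be in this set and put $z=x'-x$. Let $i$ be the first variable with $z_i\ne0$. Let $2^t$ be the largest power of 2 dividing all the numbers $2^{o_j}z_j$, and let $\Omega$ be the nonempty set of $j$ for which $2^{o_j}z_j/2^t$ is odd. Dividing $Az=0$ by $2^t$ gives

$$\sum_{j\in\Omega}h_j\equiv0\pmod2.$$

Every $j\in\Omega$ satisfies $o_j\le t$. It also satisfies $o_j+k_j\ge o_i+k_i$, because $z_j\ne0$. If $t<o_i+k_i$, then all variables of $\Omega$ are alive at time $t$, which contradicts goodness.

So $t\ge o_i+k_i$, and $2^{k_i}$ divides $z_i$. Since $z_i\ge-x_i>-2^{k_i}$, we conclude that $z_i>0$. ∎

PROOF OF THEOREM 3. Put $S=n2^J$, $M=2^TS$, and

$$a_i=M^r+\sum_{\rho=1}^rM^{\rho-1}A_{\rho i},\qquad B=SM^r.$$

Then $M^r\le a_i<2M^r\le B$, and so $S/2<Q\le S$.

If $x\in Z_0^n$ and $\sum_ix_i<S$, all entries of $Ax$ are smaller than $M$. In the identity

$$ax=M^r\sum_ix_i+\sum_{\rho=1}^rM^{\rho-1}(Ax)_\rho,$$

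these entries are therefore the last $r$ digits of $ax$ in base $M$. In particular $ax<B$. Conversely, if $x'\in Z_0^n$ and $ax'<B$, then $\sum_ix_i'<S$. It follows that, whenever $\sum_i x_i<S$,

$$x'\in Z_0^n,\quad ax'=ax\quad\Longrightarrow\quad Ax'=Ax.\tag{14}$$

Now let $k$ be good, $x\in D_k$ and $b=ax$. Then $\sum_ix_i<S$, so $b<B$. By (14) and Lemma 6, $x$ is the lexicographically smallest integer point of the face of $P_Z(a,b)$ given by $ax'=b$. Hence $x$ is a vertex of $P_Z(a,b)$.

The boxes $D_k$ are disjoint, and for a schedule $k$ the box has $\prod_i2^{k_i-1}=2^{Tr-n}$ points. Lemma 5 and (13) give

$$\sum_{b=0}^BN(a,b)\ge\frac{J^n\,2^{Tr-n}}{4^T(m+1)^{JT}}.$$

Since $B+1\le2\cdot2^{Tr}S^{r+1}$, we obtain

$$\bar N(a,B)\ge\frac{(J/2)^n}{2\cdot4^T(m+1)^{JT}S^{r+1}}.$$

The logarithm of the denominator is $O(J^4\ln J)$, while $n=J^5$. Therefore

$$\bar N(a,B)^{1/n}\ge\frac J2\exp\bigl(-O(J^{-1}\ln J)\bigr)\ge\frac J2-O(\ln J).$$

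Finally, $\log_4Q=J/2+O(\ln J)$ and $\ln\ln Q=\ln J+O(1)$. ∎

**COROLLARY 4.** *No base $\beta>4$ is admissible, or admissible in the mean. Hence the bases admissible in the mean are exactly those in $(1,4]$.*

PROOF. Fix $\beta>4$ and $K\ge1$. For the examples of Theorem 3 with large $J$,

$$\bar N(a,B)>\bigl(\log_\beta KQ\bigr)^n\ge\prod_j\log_\beta\frac{KB}{a_j}.$$

So $\beta$ is not admissible in the mean.

Some $b\le B$ has $N(a,b)\ge\bar N(a,B)$. This $b$ is at least $a_{\max}$, because a capacity below $2M^r$ allows at most $n+1$ feasible points. Thus (2) fails as well. The last assertion follows from Theorem 1. ∎

In these examples $\log Q$ has order $n^{1/5}$. They determine the best base for the mean that is valid in all dimensions, but they do not determine the best leading coefficient when $n$ is fixed and $Q\to\infty$. It also remains open whether exceptional capacities can force a base below 4. By Corollary 1, such capacities would have to be rare.

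## REFERENCES

[1] Aliev, I., Averkov, G., Jones, W., and Oertel, T., "Optimal proximity bound and product function estimates in integer linear programming", arXiv:2606.13579, 2026.

[2] Bárány, I., Howe, R., and Lovász, L., "On integer points in polyhedra: a lower bound", *Combinatorica* 12 (1992) 135–142.

[3] Barnes, E.S., and Sloane, N.J.A., "New lattice packings of spheres", *Canad. J. Math.* 35 (1983) 117–130.

[4] Berndt, S., Jansen, K., and Klein, K.-M., "New bounds for the vertices of the integer hull", arXiv:2006.10847, 2020.

[5] Brimkov, V.E., "A quasi-polynomial algorithm for the knapsack problem", *Yugoslav J. Oper. Res.* 4/2 (1994) 149–157.

[6] Chirkov, A.Yu., Veselov, S.I., Gribanov, D.V., Malyshev, D.S., and Zolotykh, N.Yu., "An upper bound on the number of edges of a Gomory corner polyhedron", arXiv:2611.16839, 2026.

[7] Cook, W., Hartmann, M., Kannan, R., and McDiarmid, C., "On integer points in polyhedra", *Combinatorica* 12 (1992) 27–37.

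[8] Delsarte, P., "An algebraic approach to the association schemes of coding theory", *Philips Res. Rep. Suppl.* 10 (1973).

[9] Gomory, R.E., "Some polyhedra related to combinatorial problems", *Linear Algebra Appl.* 2 (1969) 451–558.

[10] Hayes, A.C., and Larman, D.G., "The vertices of the knapsack polytope", *Discrete Appl. Math.* 6 (1983) 135–138.

[11] Lewis, J., and Zagier, D., "Period functions for Maass wave forms. I", *Ann. of Math.* 153 (2001) 191–258.

[12] Morgan, D.A., "Upper and lower bound results on the convex hull of integer points in polyhedra", *Mathematika* 38 (1991) 321–328.

[13] Pólya, G., "Remarks on characteristic functions", *Proc. Berkeley Symp. Math. Statist. Probab.*, 1949, 115–123.

[14] Shevchenko, V.N., "On the number of extreme points in integer programming", *Kibernetika* 2 (1981) 133–134 (in Russian).

[15] Veselov, S.I., "A lower bound for the mean number of irreducible and extreme points in two discrete programming problems", manuscript 619–84, VINITI, Moscow, 1984 (in Russian; cited after [16]).

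[16] Zolotykh, N.Yu., "On the number of vertices in integer linear programming problems", arXiv:math/0611356, 2006.
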